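# Stability from the Flow: A Short Proof of the Pseudotrajectory Theorem for Interacting-Particle Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Karimi, Hsieh and Krause study noisy, biased discretizations of a system of $N$ interacting diffusions. Their main theorem assumes Lipschitz coefficients, bounded diffusion, a one-sided growth bound on the drift, martingale noise of bounded variance, small bias, and suitably decreasing step-sizes. It states that the algorithm is a Wasserstein asymptotic pseudotrajectory of the particle system and that, for a dissipative drift, its law converges to an internally chain-transitive set. We give a short, self-contained proof that needs no Lyapunov analysis of the discrete scheme. One application of Itô's formula and one of Grönwall's inequality produce a scalar recursion, from which the growth bound, stability and compactness in $\mathcal W_2$ all follow. The proof covers every nonincreasing Robbins–Monro step-size sequence. In the dissipative case it covers every vanishing, non-summable one.

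## 1 Introduction

Particle methods for sampling, for training wide networks and for solving games are designed in continuous time, but they run with discrete steps and inexact drifts. Karimi, Hsieh and Krause [1, Theorem 1] connect the two descriptions. They show that the algorithm eventually tracks the particle SDE over every time window of fixed length, and that dissipativity turns tracking into convergence.

Much of their proof goes into controlling the size of the iterates, which is done twice. For tracking, they expand $\mathbb E|x_{k+1}|^2$ and prove $\mathbb E|x_k|^2=O(1/\gamma_{k+1})$ by an induction that needs a special step-size inequality [1, Lemma B.1]. For convergence, they invoke a separate stability theorem from the companion paper [2], which also supplies their estimate of the accumulated perturbations.

**§ Contributions and approach.** We compare the algorithm with the SDE *before* bounding any moments, and we let the error depend on the current size of the iterate. This size enters multiplied by a step-size, so a bound for the SDE passes to the algorithm. For the interpolated iterates $X_t$, the outcome is

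$$|X_{t+1}|\le e^{-\alpha}|X_t|+(\text{a term bounded in }L^4)+(\text{the tracking error}),\tag{$\star$}$$

with $\alpha=0$ in general and $\alpha>0$ under dissipativity. This one inequality does three jobs.

1. For $\alpha=0$, its $L^2$ norm gives linear growth in $t$. This replaces the induction of [1, Lemma B.1] and removes the special step-size inequality.
2. For $\alpha>0$, the same norm inequality gives bounded second moments. This replaces the stability theorem of [2].
3. For $\alpha>0$, truncating it gives uniform integrability of $|X_t|^2$, hence compactness in $\mathcal W_2$.

Some argument for the third item is necessary, although [1, Appendix B] does not spell one out. The laws $(1-\frac1n)\delta_0+\frac1n\delta_{\sqrt n}$ have bounded second moments but no $\mathcal W_2$-convergent subsequence. We use no result of [1] or [2].

**§ Related work.** The template, the interpolation and the use of synchronous coupling in this setting come from [1, 2]. Our Grönwall step, like theirs, is the classical strong-error argument for the Euler scheme [3]. Asymptotic pseudotrajectories and the description of their limit sets are due to Benaïm and Hirsch [4, 5]. We include the short proof of the latter for completeness. Benaïm, Bouguet and Cloez [6] applied this theory to the laws of inhomogeneous Markov chains, including decreasing-step Euler schemes.

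The principle that a scheme inherits stability from its continuous limit through a finite-horizon comparison is also known. It appears in Borkar and Meyn [7] for ODE limits and in Higham, Mao and Stuart [8] for SDEs. Recently, Walton [9, Section 3.3] used it to transfer Foster–Lyapunov inequalities from an SDE to stochastic approximation iterates. Obtaining compactness from a contracting part plus a compact part is familiar from dissipative dynamics [10]. Our contribution is to combine these ideas in the pathwise inequality $(\star)$, which proves the whole theorem of [1] with only second moments for the noise and the initial condition.

Bianchi, Hachem and Priser [11] treat the different regime in which $N$ also tends to infinity. Their $\mathcal W_2$ convergence theorems take uniform integrability as a hypothesis. Here $N$ is fixed.

## 2 The Particle System and Its Discretization

Let $\mathscr P_2(\mathbb R^d)$ be the space of probability measures with finite second moment, equipped with the distance $\mathcal W_2$. We are given a drift $b(z,\mu)\in\mathbb R^d$ and a diffusion matrix $\sigma(z,\mu)\in\mathbb R^{d\times d}$. For $x=(x^1,\dots,x^N)\in\mathbb R^{Nd}$, put

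$$\mu_x=\frac1N\sum_i\delta_{x^i},\qquad \boldsymbol b(x)=\big(b(x^i,\mu_x)\big)_{i\le N},\qquad \boldsymbol\sigma(x)=\operatorname{diag}\big(\sigma(x^i,\mu_x)\big)_{i\le N}.$$

Let $W$ be a Brownian motion in $\mathbb R^{Nd}$ with respect to a filtration $(\mathscr F_t)$ satisfying the usual conditions. The particle system is

$$dY_t=\boldsymbol b(Y_t)\,dt+\boldsymbol\sigma(Y_t)\,dW_t.\tag{Sys}$$

Given deterministic step-sizes $\gamma_k>0$, set $\tau_k=\gamma_1+\dots+\gamma_k$ and $\tau_0=0$. The algorithm starts from an $\mathscr F_0$-measurable $x_0\in L^2$ and iterates

$$x_{k+1}=x_k+\gamma_{k+1}\big(\boldsymbol b(x_k)+P_{k+1}\big)+\boldsymbol\sigma(x_k)(W_{\tau_{k+1}}-W_{\tau_k}),\tag{SAA}$$

where the perturbation $P_{k+1}$ is $\mathscr F_{\tau_{k+1}}$-measurable. Its interpolation, for $\tau_k\le t<\tau_{k+1}$, is

$$X_t=x_k+(t-\tau_k)\big(\boldsymbol b(x_k)+\mathbb E[P_{k+1}\mid\mathscr F_t]\big)+\boldsymbol\sigma(x_k)(W_t-W_{\tau_k}).\tag{Int}$$

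We compare it with the solution of (Sys) started from $X_t$ and driven by $W^{(t)}_s=W_{t+s}-W_t$:

$$\Phi^{(t)}_s=X_t+\int_0^s\boldsymbol b(\Phi^{(t)}_u)\,du+\int_0^s\boldsymbol\sigma(\Phi^{(t)}_u)\,dW^{(t)}_u.\tag{Flow}$$

Write $\Psi_s\mu$ for the law at time $s$ of (Sys) with initial law $\mu$, and write $\nu_t=\operatorname{law}(X_t)$. Then $\Phi^{(t)}_s$ has law $\Psi_s\nu_t$.

**Definition 1.** The process $X$ is a *Wasserstein asymptotic pseudotrajectory* (WAPT) of (Sys) if, for every $T>0$,

$$\lim_{t\to\infty}\ \sup_{0\le s\le T}\mathcal W_2(\nu_{t+s},\Psi_s\nu_t)=0.$$

**Definition 2.** A nonempty compact set $S\subset\mathscr P_2(\mathbb R^{Nd})$ is *internally chain-transitive* (ICT) if it has two properties:

- $\Psi_sS=S$ for all $s\ge0$.
- For all $\mu,\mu'\in S$ and $\eta,T>0$, there are $n\ge1$, points $\mu=\mu_0,\dots,\mu_n=\mu'$ of $S$ and times $s_i\ge T$ such that $\mathcal W_2(\Psi_{s_i}\mu_i,\mu_{i+1})<\eta$ for $0\le i<n$.

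## 3 The Long-Run Dynamics of the Algorithm

### 3.1 Assumptions

We formulate the hypotheses and conclusions following their use in [1, Appendices A and B]. In particular, convergence to a limit set of the flow means $\mathcal W_2$-convergence to an ICT set, as in [1, Appendix B.2].

**Assumption 1.** Both $|b(z,\mu)-b(z',\mu')|$ and $\|\sigma(z,\mu)-\sigma(z',\mu')\|_F$ are at most $L\big(|z-z'|+\mathcal W_2(\mu,\mu')\big)$.

**Assumption 2.** For every $\mu$, we have $\int\langle z,b(z,\mu)\rangle\,\mu(dz)\le C_v\int(1+|z|)\,\mu(dz)$.

**Assumption 3.** The diffusion is bounded: $\|\sigma(z,\mu)\|_F\le K$.

**Assumption 4.** We have $P_k=U_k+\varepsilon_k$, where $(U_k)$ is a martingale difference sequence with $\sup_k\mathbb E|U_k|^2<\infty$, and

$$\mathbb E|\varepsilon_{k+1}|^2\le C_\varepsilon\big(\gamma_{k+1}^2\,\mathbb E|\boldsymbol b(x_k)|^2+\gamma_{k+1}\big).$$

**Assumption 5.** The step-sizes are eventually nonincreasing, $\sum_k\gamma_k=\infty$, and $\sum_k\gamma_k^2<\infty$.

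The drift is *dissipative on average* if there are $\alpha>0$ and $\beta\ge0$ such that, for every $\mu$,

$$\int\langle z,b(z,\mu)\rangle\,\mu(dz)\le-\alpha\int|z|^2\,\mu(dz)+\beta.$$

We use this condition and Assumption 2 only for the empirical measures $\mu_x$.

Assumptions 4 and 5 are weaker than their counterparts in [1, 2]. There, the bias bound is imposed conditionally on $\mathscr F_{\tau_k}$. The step-sizes must also satisfy

$$\gamma_{k+1}/\gamma_k+\kappa\gamma_k\gamma_{k+1}<1-\gamma_k$$

for a certain $\kappa>0$; see [2, Assumption 2] and the proof of [1, Lemma B.1]. That inequality implies $1/\gamma_{k+1}\ge1/\gamma_k+1$, so it forces decreasing step-sizes of order $O(1/k)$.

### 3.2 From the Algorithm to the Flow

**Theorem 1.** *Fix $N$ and suppose that Assumptions 1–5 hold.*

1. *For every $T>0$,*
$$\lim_{t\to\infty}\ \sup_{0\le s\le T}\mathbb E|X_{t+s}-\Phi^{(t)}_s|^2=0.$$
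*In particular, $X$ is a WAPT of (Sys).*

2. *If $b$ is dissipative on average, then $\sup_k\mathbb E|x_k|^2<\infty$ and the sequence $\operatorname{law}(x_k)$ is relatively compact in $\mathcal W_2$. Its set $S$ of limit points is ICT, and*
$$\lim_{k\to\infty}\ \inf_{\mu\in S}\mathcal W_2(\operatorname{law}(x_k),\mu)=0.$$

*If $b$ is dissipative on average, both conclusions remain true when Assumption 5 is replaced by $\gamma_k\to0$ and $\sum_k\gamma_k=\infty$.*

Appendix A translates the assumptions to $\mathbb R^{Nd}$, and Appendix B proves the theorem. Besides Itô calculus, the Burkholder–Davis–Gundy inequality and Grönwall's inequality, we use two textbook facts.

- **(F1)** An SDE with Lipschitz coefficients and $L^2$ initial data has a unique strong solution, which is continuous in $L^2$. The maps $\Psi_s$ form a semigroup, and $\mathcal W_2(\Psi_s\mu,\Psi_s\mu')\le C_T\mathcal W_2(\mu,\mu')$ for $s\le T$ [12, Section 5.2].
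- **(F2)** A family of laws on a Euclidean space is relatively compact in $\mathcal W_2$ if $|x|^2$ is uniformly integrable with respect to that family [13, Proposition 7.1.5].

## A Bounds on the Aggregated Coefficients

**Lemma A.1.** *Under Assumptions 1–3, the maps $\boldsymbol b$ and $\boldsymbol\sigma$ are $2L$-Lipschitz and $\|\boldsymbol\sigma\|_F^2\le NK^2$. Moreover, for some $c\ge0$,*

$$\langle x,\boldsymbol b(x)\rangle\le-\alpha|x|^2+c(1+|x|)\tag{A.1}$$

*holds with $\alpha=0$. If $b$ is dissipative on average, it holds with $\alpha>0$.*

*Proof.* Matching particles by index gives $\mathcal W_2^2(\mu_x,\mu_y)\le|x-y|^2/N$. Hence

$$|\boldsymbol b(x)-\boldsymbol b(y)|^2\le2L^2\sum_i\big(|x^i-y^i|^2+|x-y|^2/N\big)=4L^2|x-y|^2,$$

and likewise for $\boldsymbol\sigma$. Summing over blocks bounds $\|\boldsymbol\sigma\|_F^2$. Finally, $\langle x,\boldsymbol b(x)\rangle=N\int\langle z,b(z,\mu_x)\rangle\,\mu_x(dz)$. This is at most $C_v(N+\sqrt N|x|)$ under Assumption 2, and at most $-\alpha|x|^2+N\beta$ under dissipativity. ∎

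## B Proof of the Main Result

Write $\|\xi\|_p=(\mathbb E|\xi|^p)^{1/p}$ and set

$$m(t)=\max\{k:\tau_k\le t\},\qquad \bar X_t=x_{m(t)},\qquad h_t=\sup_{k>m(t)}\gamma_k,\qquad a_t=\|X_t\|_2.$$

Under either step-size hypothesis, $m(t)$ is finite and $h_t$ decreases to $0$. By induction on $k$, all $x_k$ and $P_k$ lie in $L^2$. The constant $C$ may change from line to line. It may depend on $T$, $N$ and the constants in the assumptions, but never on $t$ or $s$.

### B.1 Proof of Theorem 1

The only use of (A.1) is Lemma B.1 below, a direct application of Itô's formula to the flow. It says that, for $0\le s\le T$,

$$|\Phi^{(t)}_s|\le e^{-\alpha s}|X_t|+Z_{t,s},\qquad Z_{t,s}\ge0,\qquad\|Z_{t,s}\|_4\le C.\tag{B.1}$$

We first bound the tracking error in terms of $a_t$. We then derive $(\star)$ and read off the two parts of the theorem.

**§ The tracking error.** We claim that for each $T>0$ and all sufficiently large $t$,

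$$\sup_{0\le s\le T}\Big(\|X_{t+s}-\Phi^{(t)}_s\|_2+\|X_{t+s}-\bar X_{t+s}\|_2\Big)\le C\big(\sqrt{h_t}+h_ta_t\big).\tag{B.2}$$

Fix $t$ with $h:=h_t\le1$. For $v\in[t,t+T]$ write $Y_v=\Phi^{(t)}_{v-t}$, and put

$$R=\max_{t\le v\le t+T}\|\bar X_v\|_2,\qquad\delta=\sqrt h+hR.$$

The number $R$ is finite because the window involves finitely many iterates. For $m(t)\le k\le m(t+T)$ we have $\gamma_{k+1}\le h$ and $\|\boldsymbol b(x_k)\|_2\le C(1+R)$. Assumption 4 therefore gives

$$\gamma_{k+1}\|\boldsymbol b(x_k)\|_2+\|\varepsilon_{k+1}\|_2+\gamma_{k+1}\|P_{k+1}\|_2\le C\delta.\tag{B.3}$$

Since $\boldsymbol\sigma$ is bounded and conditional expectation contracts $L^2$, (Int) yields

$$\|X_v-\bar X_v\|_2\le C\delta.\tag{B.4}$$

Let $Q_u=(u-\tau_{m(u)})\,\mathbb E[P_{m(u)+1}\mid\mathscr F_u]$. Summing the increments of the algorithm, we obtain

$$X_v=X_t+\int_t^v\boldsymbol b(\bar X_u)\,du+\int_t^v\boldsymbol\sigma(\bar X_u)\,dW_u+\sum_{k=m(t)+1}^{m(v)}\gamma_k(U_k+\varepsilon_k)+Q_v-Q_t.$$

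The step-sizes in the sum are at most $h$ and add up to at most $T+1$. By orthogonality of the $U_k$ and by (B.3),

$$\Big\|\sum\gamma_kU_k\Big\|_2^2=\sum\gamma_k^2\|U_k\|_2^2\le Ch,\qquad\Big\|\sum\gamma_k\varepsilon_k\Big\|_2+\|Q_v\|_2+\|Q_t\|_2\le C\delta.$$

Subtract (Flow) from the expression for $X_v$. The Lipschitz bounds, Cauchy–Schwarz, Itô's isometry and (B.4) give

$$\|\bar X_v-Y_v\|_2^2\le C\delta^2+C\int_t^v\|\bar X_u-Y_u\|_2^2\,du.$$

The left side is bounded and piecewise continuous in $v$, so Grönwall's inequality gives

$$\|\bar X_v-Y_v\|_2\le C\delta\qquad(t\le v\le t+T).\tag{B.5}$$

It remains to eliminate $R$. By (B.5) and (B.1),

$$R\le\sup_v\|Y_v\|_2+C\delta\le a_t+C+ChR.$$

For large $t$ we have $Ch\le\frac12$, so $R\le2a_t+C$ and $\delta\le C(\sqrt h+ha_t)$. Together with (B.4) and (B.5), this proves (B.2).

**§ The recursion.** Take $T=1$ and let $D_{t,s}=|X_{t+s}-\Phi^{(t)}_s|$. By (B.1), for $0\le s\le1$,

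$$|X_{t+s}|\le e^{-\alpha s}|X_t|+Z_{t,s}+D_{t,s}.\tag{B.6}$$

At $s=1$ this is $(\star)$. Taking $L^2$ norms and using (B.2), we get for all large $t$

$$a_{t+s}\le(e^{-\alpha s}+Ch_t)\,a_t+C\qquad(0\le s\le1).\tag{B.7}$$

In particular $a_t\le C(1+a_{\lfloor t\rfloor})$ for large $t$, so it suffices to bound $a_n$ at integer times $n$.

**§ Growth, stability and the WAPT property.** By (B.2), part 1 follows once we show that $h_ta_t\to0$.

Suppose first that Assumption 5 holds. For large $k$ we have $h_t=\gamma_{k+1}$ on $[\tau_k,\tau_{k+1})$, so $\sum\gamma_k^2<\infty$ makes $t\mapsto h_t$ integrable. Since this function is nonincreasing,

$$\sum_nh_n<\infty\qquad\text{and}\qquad th_t\le2\int_{t/2}^th_u\,du\to0.$$

Inequality (B.7) gives $a_{n+1}\le(1+Ch_n)a_n+C$, and $\prod_n(1+Ch_n)$ is finite. Hence $a_t=O(t)$, and $h_ta_t\to0$.

Suppose instead that $\alpha>0$, and assume only $\gamma_k\to0$ and $\sum\gamma_k=\infty$. For large $n$, the coefficient $e^{-\alpha}+Ch_n$ in (B.7) is at most $(1+e^{-\alpha})/2<1$. Hence $\limsup_ta_t<\infty$, and again $h_ta_t\to0$. Since $x_k=X_{\tau_k}$, we also get $\sup_k\mathbb E|x_k|^2<\infty$.

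**§ Compactness and convergence.** Let $\alpha>0$ and $q=e^{-\alpha}$. For $r>0$, subtract $r$ from both sides of (B.6) at $s=1$ and take positive parts:

$$(|X_{t+1}|-r)_+\le q\,(|X_t|-r)_++\big(Z_{t,1}-(1-q)r\big)_++D_{t,1}.$$

Since $(z-y)_+\le z^2/y$ for $y>0$, the middle term has $L^2$ norm at most $C/r$, with $C$ independent of $r$. The last term tends to $0$ in $L^2$ by part 1. Therefore the finite quantity

$$\theta(r)=\limsup_{t\to\infty}\big\|(|X_t|-r)_+\big\|_2$$

satisfies $\theta(r)\le q\,\theta(r)+C/r$. It follows that $\theta(r)\to0$ as $r\to\infty$.

Now $|x|\mathbf 1_{\{|x|>2r\}}\le2(|x|-r)_+$, and each $x_k$ lies in $L^2$. Hence $(|x_k|^2)_k$ is uniformly integrable, and $(\operatorname{law}(x_k))_k$ is relatively compact by (F2). Its set $S$ of limit points is thus nonempty and compact, and the distance from $\operatorname{law}(x_k)$ to $S$ tends to $0$.

By (B.2) at $s=0$, we have $\mathcal W_2(\nu_t,\operatorname{law}(x_{m(t)}))\to0$. So $S$ is also the set of limit points of $\nu_t$ as $t\to\infty$, and $\operatorname{dist}(\nu_t,S)\to0$. Lemma B.2 shows that $S$ is ICT. ∎

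### B.2 On Single Particles and Equilibria

Projection onto one particle does not increase $\mathcal W_2$. In the setting of part 2, the law of $x_k^i$ therefore approaches the set of $i$-th marginals of $S$.

Suppose in addition that $\Psi_s\mu\to\pi$ in $\mathcal W_2$, uniformly for $\mu$ in compact sets. Then $\Psi_sS=S$ forces $S=\{\pi\}$, and so $\operatorname{law}(x_k)\to\pi$ in $\mathcal W_2$.

### B.3 Auxiliary Lemmas

**Lemma B.1.** *Under Assumptions 1–3, the bound (B.1) holds with the $\alpha\ge0$ of (A.1).*

*Proof.* Let $\rho(x)=\sqrt{1+|x|^2}$. Then $\nabla\rho=x/\rho$ and $\nabla^2\rho\preceq I$. By Lemma A.1,

$$\langle\nabla\rho,\boldsymbol b\rangle+\tfrac12\operatorname{tr}(\boldsymbol\sigma^\top\nabla^2\rho\,\boldsymbol\sigma)\le\frac{-\alpha(\rho^2-1)+2c\rho}{\rho}+\frac{NK^2}2\le-\alpha\rho+C.$$

Itô's formula for $e^{\alpha s}\rho(\Phi^{(t)}_s)$ gives $\rho(\Phi^{(t)}_s)\le e^{-\alpha s}\rho(X_t)+Cs+M$, where

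$$M=\int_0^se^{-\alpha(s-u)}\,\nabla\rho(\Phi^{(t)}_u)^\top\boldsymbol\sigma(\Phi^{(t)}_u)\,dW^{(t)}_u.$$

The integrand has norm at most $\sqrt NK$. The Burkholder–Davis–Gundy inequality therefore gives $\mathbb EM^4\le C(NK^2T)^2$, whatever the law of $X_t$. Since $|x|\le\rho(x)\le1+|x|$, we may take $Z_{t,s}=1+Cs+|M|$. ∎

**Lemma B.2** (Benaïm and Hirsch [4]). *Let $X$ be a WAPT, and let $S$ be the set of limit points of $\nu_t$ as $t\to\infty$. If $S$ is nonempty and compact and $\operatorname{dist}(\nu_t,S)\to0$, then $S$ is ICT.*

*Proof.* Let $\nu_{t_j}\to\mu\in S$ with $t_j\to\infty$. The WAPT property and (F1) give $\nu_{t_j+s}\to\Psi_s\mu$, so $\Psi_s\mu\in S$. A subsequence of $\nu_{t_j-s}$ converges to some $\tilde\mu\in S$, and the same reasoning gives $\Psi_s\tilde\mu=\mu$. Thus $\Psi_sS=S$.

Now fix $\mu,\mu'\in S$ and $\eta,T>0$. Choose $t$ with $\mathcal W_2(\nu_t,\mu)<\eta$, and so large that for all $u\ge t$,

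$$\operatorname{dist}(\nu_u,S)<\eta,\qquad\sup_{0\le s\le2T}\mathcal W_2(\nu_{u+s},\Psi_s\nu_u)<\eta.$$

Choose $t'\ge t+T$ with $\mathcal W_2(\nu_{t'},\mu')<\eta$, and cut $[t,t']$ into $n$ intervals of equal length $s\in[T,2T]$. Pick $\mu_i\in S$ within $\eta$ of $\nu_{t+is}$, with $\mu_0=\mu$ and $\mu_n=\mu'$. By (F1) and the triangle inequality,

$$\mathcal W_2(\Psi_s\mu_i,\mu_{i+1})\le(C_{2T}+2)\eta.$$

As $\eta$ is arbitrary, $S$ is ICT. ∎

## References

[1] M. R. Karimi, Y.-P. Hsieh and A. Krause. Stochastic approximation algorithms for systems of interacting particles. *NeurIPS*, 2023, with supplementary material.

[2] M. R. Karimi, Y.-P. Hsieh and A. Krause. A dynamical system view of Langevin-based non-convex sampling. *NeurIPS*, 2023. arXiv:2210.13867.

[3] P. E. Kloeden and E. Platen. *Numerical Solution of Stochastic Differential Equations*. Springer, 1992.

[4] M. Benaïm and M. W. Hirsch. Asymptotic pseudotrajectories and chain recurrent flows, with applications. *J. Dynam. Differential Equations* 8, 1996.

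[5] M. Benaïm. Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités* 33, 1–68, 1999.

[6] M. Benaïm, F. Bouguet and B. Cloez. Ergodicity of inhomogeneous Markov chains through asymptotic pseudotrajectories. *Ann. Appl. Probab.* 27, 2017. arXiv:1601.06266.

[7] V. S. Borkar and S. P. Meyn. The O.D.E. method for convergence of stochastic approximation and reinforcement learning. *SIAM J. Control Optim.* 38, 2000.

[8] D. J. Higham, X. Mao and A. M. Stuart. Exponential mean-square stability of numerical solutions to stochastic differential equations. *LMS J. Comput. Math.* 6, 2003.

[9] N. Walton. A rate transfer method: Convergence rates in stochastic gradient descent via stochastic calculus. arXiv:2610.18739, 2026.

[10] J. K. Hale. *Asymptotic Behavior of Dissipative Systems*. American Mathematical Society, 1988.

[11] P. Bianchi, W. Hachem and V. Priser. Long run convergence of discrete-time interacting particle systems of the McKean–Vlasov type. arXiv:2403.17472, version dated October 2024.

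[12] B. Øksendal. *Stochastic Differential Equations*, 6th edition. Springer, 2003.

[13] L. Ambrosio, N. Gigli and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd edition. Birkhäuser, 2008.
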